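\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\title{Gaussian Process Bandits: Sharp Regret Bounds via the Geometry of Near-Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the UCB algorithm of Contal and Vayatis for a centered Gaussian process on an arbitrary set. We prove that the near-maximizers of any such process on a finite set lie close to a subspace of logarithmic dimension. As a consequence, the information gain in the regret bound can be restricted to almost flat designs, for every kernel. When the canonical metric is doubling, we determine the worst-case near-optimality dimension $\kappa$ exactly, as a function of the entropy dimension $D$ and the Assouad dimension. It never exceeds $D/2$, and the regret exponent drops from $(D+1)/(D+2)$ to $(\kappa+1)/(\kappa+2)$. Lower bounds valid for all algorithms show that this exponent is optimal for all real values of the two dimensions.
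\end{abstract}

\section{Introduction}

Optimizing an unknown function $f$ from noisy evaluations requires a model of its regularity, and Bayesian optimization takes this model to be a Gaussian process. The standard guarantee \citep{Sri} bounds the cumulative regret by $\sqrt{t\gamma_t\log t}$, where $\gamma_t$ is the maximum information gain. \citet{CV} carried it to arbitrary search spaces by generic chaining. This bound charges the algorithm for learning $f$ everywhere. If the canonical metric has entropy dimension $D$, it gives $t^{(D+1)/(D+2)}$ up to logarithms, which is the rate for the worst Lipschitz function. For Lipschitz functions, $D$ can be replaced by the dimension of the near-optimal set \citep{KSU,Bub}. Contal and Vayatis observed that no control of this dimension was available for stochastic processes without an assumption near the maximum.

Later progress has mostly concerned particular kernels. Regret $\sqrt t$ up to logarithms is known for smooth processes on an interval \citep{Sca}, for the squared exponential and Mat\'ern kernels with $\nu>2$ on a cube \citep{Iwa,TI,Zhe}, and for Brownian motion \citep{WTS}, whose near-optimality dimension was found by \citet{GVM}. On general spaces, \citet{SJ} bound the regret through the random near-optimality dimension of the sample path, which is at most the metric dimension. The closest general result is due to \citet{Ota}: the $\epsilon$-optimal set of a continuous Gaussian process has canonical diameter $O(\sqrt\epsilon)$ in mean square. In Assouad dimension $A$, this bounds the near-optimality dimension by $\min(D,A/2)$.

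We have two aims: (i) to strengthen the bound of Contal and Vayatis for every kernel, and (ii) to find the optimal rate under assumptions on the canonical metric alone. For (i), we replace $\gamma_t$ by a quantity $\gamma_t^\flat\le\gamma_t$, which can be polylogarithmic when $\gamma_t$ is polynomial. For (ii), write $A=q+\theta$ with $q$ an integer and $0\le\theta<1$. For $0<D\le A$, we show that the optimal regret exponent is $(\kappa+1)/(\kappa+2)$, where
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\frac D2,\ \frac q2+\frac{\theta}{1+\theta}(D-q)\Big\}.
\end{equation}
This is strictly less than $\min(D,A/2)$, except when $D=A$ is an integer, where the two agree. The algorithm is unchanged, and we assume neither stationarity nor any behavior near the maximum. We treat only centered Gaussian processes, and we do not determine the optimal powers of the logarithms.

Section~\ref{sec:frame} fixes the setting. Section~\ref{sec:geo} describes the near-maximizers, and Section~\ref{sec:reg} turns this description into regret bounds. Section~\ref{sec:low} contains the lower bounds.

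\section{Gaussian Process Bandits Framework}\label{sec:frame}

Let $f$ be a separable centered Gaussian process on $\cX$ with known covariance $k$, where $k(x,x)\le1$. In round $i$ an algorithm chooses $x_i$ and observes $f(x_i)$ plus independent $\mathcal N(0,\eta^2)$ noise, with $\eta>0$. Its regret is
\[R_t=\sum_{i\le t}r_i,\qquad r_i=\sup_\cX f-f(x_i).\]
We identify $x$ with $f(x)\in L^2$. Then $\cX$ lies in the unit ball of a Hilbert space, and the canonical metric is $d(x,y)=\|x-y\|$. A finite $F\subset\cX$ can be viewed as a subset of $\bR^n$, with $f(x)=\ip gx$ and $g\sim\mathcal N(0,I_n)$.

\paragraph{The algorithm.}
Take finite sets $\cT_0\subset\cT_1\subset\dots\subset\cX$, nondecreasing numbers $n_h\ge\log|\cT_h|$ and nondecreasing depths $h(i)$. Fix $u>0$ and $a>1$, and put $u_i=u+n_{h(i)}+\log(i^a\zeta(a))$. With $\mu_i$ and $\sigma_i^2$ the posterior mean and variance after $i$ rounds, the rule of \citet{CV} is
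\begin{equation}\label{eq:ucb}
x_i\in\argmax_{x\in\cT_{h(i)}}\ \mu_{i-1}(x)+\sqrt{2u_i}\,\sigma_{i-1}(x).
\end{equation}
Call round $i$ \emph{valid} if $|f-\mu_{i-1}|\le\sqrt{2u_i}\,\sigma_{i-1}$ on $\cT_{h(i)}$. By a union bound, this fails with probability at most $e^{-u}/(i^a\zeta(a))$. In a valid round,
\begin{equation}\label{eq:valid}
\max_{\cT_{h(i)}}f-f(x_i)\le2\sqrt{2u_i}\,\sigma_{i-1}(x_i).
\end{equation}
Let $\omega_h$ be numbers such that, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:omega}
\forall h,\quad\sup_\cX f\le\max_{\cT_h}f+\omega_h.
\end{equation}
Generic chaining provides such numbers \citep[Theorem 1]{CV}.

A design $X\in\cX^s$ with Gram matrix $\mathbf K$ has information gain $I(X)=\frac12\log\det(\mathbf I+\eta^{-2}\mathbf K)$. Let $\gamma_t$ be its supremum over designs of size at most $t$, and let $c_\eta=2/\log(1+\eta^{-2})$. The bound we improve states that, with probability at least $1-2e^{-u}$,
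\begin{equation}\label{eq:old}
R_t\le2\sqrt{2c_\eta tu_t\gamma_t}+\sum_{i\le t}\omega_{h(i)}.
\end{equation}

\paragraph{Two dimensions.}
A set is $\epsilon$-separated if its distinct points are at distance at least $\epsilon$. For $0<D\le A$, let $\cG(D,A,K)$ be the class of processes for which every $\epsilon$-separated $F\subset\cX$ satisfies
\begin{align}
|F|&\le K\epsilon^{-D}&&\text{if }\epsilon\le1,\tag{E}\label{E}\\
|F|&\le K(r/\epsilon)^A&&\text{if }r\ge\max(\epsilon,\operatorname{diam}F).\tag{L}\label{L}
\end{align}
Condition \eqref{E} is the entropy assumption of \citet{CV}. Its local version \eqref{L} holds for some $A$ and $K$ exactly when $d$ is doubling. Up to the value of $K$, both conditions can be stated with covering numbers, and both survive a bi-Lipschitz change of metric. Constants $c,C>0$ may depend on $D,A,K,\eta$ and change from line to line.

Under \eqref{E}, the \emph{standard tuning} takes nested maximal $2^{-h}$-separated sets $\cT_h$, together with $n_h=\log|\cT_h|$, $h(i)=\lceil\frac12\log_2i\rceil$ and $a=2$. Dudley's entropy bound and Gaussian concentration \citep[Chapters 1--2]{AT} give $\E\sup|f|^2\le C$ and, for $v>0$,
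\begin{equation}\label{eq:mod}
\Pr\Big[\sup_{d(x,y)\le2^{-h}}|f(x)-f(y)|>C2^{-h}\sqrt{1+h+v}\Big]\le e^{-v}.
\end{equation}
We may therefore take $\omega_h=C2^{-h}\sqrt{1+h+u}$.

\section{Localizing the Search Space via Gaussian Shifts}\label{sec:geo}

\subsection{Conditioning on a Convex Set}

The vectors $g$ for which a given point is near-optimal form a convex set. We translate this set by a small multiple of its Gaussian barycenter. This costs little probability and opens a gap at the competing points. Cameron--Martin shifts have long been used in this spirit for persistence probabilities \citep{Mol}. Write $\|v\|_\Sigma^2=v^\top\Sigma v$.

\begin{lemma}[Conditioned Gaussian]\label{lem:cond}
Let $G\sim\mathcal N(m_0,I_n)$, and let $B$ be convex with $p=\Pr[G\in B]\ge e^{-\ell}$. Let $m$ and $\Sigma$ be the mean and covariance of $G$ given $G\in B$, and let $\lambda_1^2\le\dots\le\lambda_n^2$ be the eigenvalues of $\Sigma$. Then:
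\begin{enumerate}
\item[(a)] $\|m-m_0\|\le\sqrt{2\ell}$ and $\sum_i\big(\log(1/\lambda_i)-\frac12\big)_+\le\log(1/p)$;
\item[(b)] if $\ip zv\ge-\epsilon$ for all $z\in B$, then $\ip mv\ge\frac12\|v\|_\Sigma-\epsilon$;
\item[(c)] $\Pr[G\in B+v]\ge p\exp\big(-\sqrt{2\ell}\,\|v\|-\|v\|^2/2\big)$ for every $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditional law has relative entropy $\log(1/p)$ with respect to the law of $G$. Gaussian laws maximize entropy at fixed covariance, so
\[\log(1/p)\ge\tfrac12\|m-m_0\|^2+\sum_i\Big(\frac{\lambda_i^2-1}2-\log\lambda_i\Big).\]
Each summand is nonnegative and at least $\log(1/\lambda_i)-\frac12$. This proves (a).

Given $G\in B$, the variable $Y=\ip Gv+\epsilon$ is nonnegative, and it is log-concave by Pr\'ekopa's theorem. A log-concave density on $\bR$ with standard deviation $\sigma$ is bounded by $1/\sigma$ \citep[Lemma 5.5]{LV}. Hence $\E Y\ge\int_0^\sigma(1-y/\sigma)\,dy=\sigma/2$ with $\sigma=\|v\|_\Sigma$, which is (b).

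Finally, Jensen's inequality gives
\[\Pr[G\in B+v]=\E\big[1_{G\in B}\,e^{-\ip{G-m_0}v-\|v\|^2/2}\big]\ge p\,e^{-\ip{m-m_0}v-\|v\|^2/2},\]
and (c) follows from (a).
\end{proof}

\subsection{Flatness of the Near-Optimal Sets}

The first consequence needs no assumption on the kernel. Away from one subspace of logarithmic dimension, the process falls off linearly, at all scales at once.

\begin{theorem}[Flatness]\label{thm:flat}
Let $F\subset\cX$ be finite, $u>0$ and $\ell=(\lceil u\rceil+2)\log(e|F|)$. With probability at least $1-e^{-u}$, there is an affine subspace $E$ of dimension at most $\ell$ such that
\[\forall y\in F,\qquad\max_Ff-f(y)\ge\frac{\dist(y,E)}{800\,\ell}.\]
\end{theorem}

The proof, in Appendix~\ref{app:flat}, applies Lemma~\ref{lem:cond} to the cone on which a given point is the maximizer. The part of the cone missed by the shift is split into further cones, and the argument is repeated.

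\subsection{The Near-Optimality Dimension in Doubling Spaces}

\begin{theorem}[Number of Near-Maximizers]\label{thm:count}
Let $f\in\cG(D,A,K)$, let $F\subset\cX$ be $\epsilon$-separated with $\epsilon\le1$, and let $\Lambda\ge1+\log(1/\epsilon)$. With $\kappa$ as in Eq.~\ref{eq:kappa},
\[\E\,\Big|\Big\{x\in F:f(x)\ge\max_Ff-\Lambda\epsilon\Big\}\Big|\le C\Lambda^{2A}\epsilon^{-\kappa}.\]
\end{theorem}

The proof moves the events ``$x$ is near-optimal'' apart until their overlap can be bounded. It is akin to the cap coverings of \citet{BL}. Including $x$ itself in the shift follows \citet{Min}, and the way we cover an ellipsoid follows \citet{Fal}.

\begin{proof}
View $F$ in $\bR^n$ with $n\ge q+1$. Put
\[B_x=\{z:\ip z{x-y}\ge-\Lambda\epsilon\text{ for all }y\in F\},\qquad p_x=\Pr[g\in B_x].\]
We must bound $\sum_xp_x$. The points outside $F'=\{x:p_x\ge1/|F|\}$ contribute at most $1$. For $x\in F'$, apply Lemma~\ref{lem:cond} to $B_x$ with $\ell=\log(e|F|)\le C\Lambda$, and call the resulting moments $m_x$ and $\Sigma_x$.

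\emph{Step 1: overlap.} Let $v_x=(m_x+x)/\ell$. Then $\|v_x\|\le(\sqrt2+1)/\sqrt\ell$, so (c) gives $\Pr[g\in B_x+v_x]\ge e^{-7}p_x$. Suppose that $z$ lies in both $B_x+v_x$ and $B_y+v_y$. Adding $\ip{z-v_x}{x-y}\ge-\Lambda\epsilon$ and $\ip{z-v_y}{y-x}\ge-\Lambda\epsilon$, and then using (b), we get
\begin{align*}
2\ell\Lambda\epsilon&\ge\|x-y\|^2+\ip{m_x}{x-y}+\ip{m_y}{y-x}\\
&\ge\|x-y\|^2+\tfrac12\|x-y\|_{\Sigma_x}-2\Lambda\epsilon.
\end{align*}
Thus, with $Q=8\ell\Lambda$, the point $y$ belongs to
\[S_x=\{y\in F:\|x-y\|^2\le Q\epsilon,\ \|x-y\|_{\Sigma_x}\le Q\epsilon\}.\]
If exactly $M$ of the shifted sets contain $z$, each corresponding $x$ has $|S_x|\ge M$. Hence $\sum_{x\in F'}1_{B_x+v_x}(z)/|S_x|\le1$ for all $z$. Taking expectations,
\begin{equation}\label{eq:kraft}
\sum_{x\in F'}\frac{p_x}{|S_x|}\le e^7.
\end{equation}

\emph{Step 2: the size of $S_x$.} Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma_x$, with eigenvalues $\lambda_1^2\le\lambda_2^2\le\cdots$. The numbers
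\[b_i=\min\{\epsilon^{-1/2},\max(1,1/\lambda_i)\}\]
are nonincreasing and lie in $[1,\epsilon^{-1/2}]$. By (a), $b_1\cdots b_{q+1}\le e^{(q+1)/2}/p_x$. For $y\in S_x$, the projection of $y-x$ on the span of $e_i,\dots,e_n$ has norm at most $Q\epsilon b_i$.

For each $i\le q$, cut the range of the $i$th coordinate into at most $3b_i/b_{q+1}$ intervals of length at most $Q\epsilon b_{q+1}$. This splits $S_x$ into pieces of diameter at most $\sqrt{q+4}\,Q\epsilon b_{q+1}$. By \eqref{L}, each piece has at most $C(Qb_{q+1})^A$ points. So, for any $\vartheta\in[\theta,1]$,
\begin{align*}
|S_x|\le CQ^Ab_1\cdots b_q\,b_{q+1}^\theta
&\le CQ^A(b_1\cdots b_q)^{1-\vartheta}(b_1\cdots b_{q+1})^\vartheta\\
&\le CQ^A\epsilon^{-q(1-\vartheta)/2}p_x^{-\vartheta}.
\end{align*}

\emph{Step 3: conclusion.} Eq.~\ref{eq:kraft} now gives $\sum_{F'}p_x^{1+\vartheta}\le CQ^A\epsilon^{-q(1-\vartheta)/2}$. By H\"older's inequality and \eqref{E},
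\[\sum_{F'}p_x\le|F|^{\frac\vartheta{1+\vartheta}}\Big(\sum_{F'}p_x^{1+\vartheta}\Big)^{\frac1{1+\vartheta}}\le CQ^A\epsilon^{-\frac q2-\frac\vartheta{1+\vartheta}(D-q)}.\]
The choices $\vartheta=1$ and $\vartheta=\theta$ give the two terms of Eq.~\ref{eq:kappa}, and $Q\le C\Lambda^2$.
\end{proof}

\section{Regret Bounds for the UCB Algorithm}\label{sec:reg}

\subsection{A Bound for Every Kernel}

Let $\ell_t=(u_t+3)^2$. Call a design $X$ of size $s\le t$ \emph{flat} if some affine subspace $E$ of dimension at most $\ell_t$ satisfies
\begin{equation}\label{eq:flat}
\max_{x\in X}\dist(x,E)^2\le10^8c_\eta\ell_t^3\,\frac{I(X)}s.
\end{equation}
Let $\gamma_t^\flat$ be the supremum of $I(X)$ over flat designs. It is deterministic, and $\gamma_t^\flat\le\gamma_t$. Up to numerical constants, the next theorem therefore contains Eq.~\ref{eq:old}.

\begin{theorem}[Localized Regret Bound]\label{thm:generic}
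For every kernel, with probability at least $1-3e^{-u}$, the rule of Eq.~\ref{eq:ucb} satisfies
\[\forall t\ge1,\qquad R_t\le16\sqrt{2c_\eta tu_t\gamma_t^\flat}+2\sum_{i\le t}\omega_{h(i)}.\]
\end{theorem}

As in \citet{CGS} and \citet{Iwa}, we apply the information gain to subsets of the rounds. The new ingredient is that these subsets are always flat.

\begin{proof}
For each $t$, apply Theorem~\ref{thm:flat} to $\cT_{h(t)}$ with parameter $u+\log(t^a\zeta(a))$. The corresponding $\ell$ is at most $\ell_t$. With probability at least $1-3e^{-u}$, all these conclusions hold, Eq.~\ref{eq:omega} holds, and all rounds are valid. Work on this event and fix $t$. There is then a subspace $E$ with $\dim E\le\ell_t$ and $\dist(x_i,E)\le800\ell_tr_i$ for all $i\le t$.

The rounds with $r_i\le2\omega_{h(i)}$ account for the last term of the bound. By Eq.~\ref{eq:valid}, all other rounds satisfy $r_i^2\le32u_t\sigma_{i-1}^2(x_i)$. Let $X$ be the design formed by those among them with $\epsilon<r_i\le2\epsilon$, and suppose that its size $s$ is positive.

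Let $\tilde\sigma_i^2$ be the posterior variance at $x_i$ computed from the earlier points of $X$ only. Then $\sigma_{i-1}^2(x_i)\le\tilde\sigma_i^2\le\frac{c_\eta}2\log(1+\eta^{-2}\tilde\sigma_i^2)$. These logarithms sum to $2I(X)$ by the Schur complement formula, so
\[s\epsilon^2\le32c_\eta u_tI(X).\]
Since $X$ lies within $1600\ell_t\epsilon$ of $E$, this implies Eq.~\ref{eq:flat}. Hence $I(X)\le\gamma_t^\flat$, and these rounds cost at most $2s\epsilon\le64c_\eta u_t\gamma_t^\flat/\epsilon$.

Sum over $\epsilon=2^j\epsilon_0$, $j\ge0$, and add the rounds with $r_i\le\epsilon_0$. The total is at most $t\epsilon_0+128c_\eta u_t\gamma_t^\flat/\epsilon_0$. Optimizing over $\epsilon_0>0$ concludes the proof.
\end{proof}

\subsection{Results for Doubling Spaces}

Suppose that a design of size $s$ lies within $\epsilon$ of a linear subspace of dimension $m$. Its Gram matrix is the sum of two positive semidefinite matrices, one of rank at most $m$ and norm at most $s$, the other of trace at most $s\epsilon^2$. By concavity of $\log\det$,
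\begin{equation}\label{eq:info}
I(X)\le\frac m2\log(1+s/\eta^2)+\frac{s\epsilon^2}{2\eta^2}.
\end{equation}
Under \eqref{E}, taking the span of a net gives $\gamma_t\le Ct^{D/(D+2)}\log(2t)$. This is how Eq.~\ref{eq:old} leads to the exponent $(D+1)/(D+2)$. Theorem~\ref{thm:count}, combined with the counting argument of \citet{KSU}, replaces $D$ by $\kappa$.

\begin{theorem}[Regret in Doubling Spaces]\label{thm:upper}
If $f\in\cG(D,A,K)$, the rule of Eq.~\ref{eq:ucb} with the standard tuning and $u=1$ satisfies
\[\forall t\ge1,\qquad\E R_t\le C\,t^{\frac{\kappa+1}{\kappa+2}}\log^{2A+1}(2t).\]
\end{theorem}

\begin{proof}
Choose $\Lambda=C\log(2t)$ so large that $\Lambda\ge\max(12\sqrt{2u_t},1+h(t))$ and that, by Eq.~\ref{eq:mod}, the event
\[\Omega=\big\{|f(x)-f(y)|\le\Lambda2^{-h}\text{ whenever }h\le h(t)\text{ and }d(x,y)\le2^{-h}\big\}\]
has probability at least $1-t^{-2}$. By the Cauchy--Schwarz inequality, $\Omega^c$ and the invalid rounds contribute at most $C\sum_{i\le t}(1/t+1/i)\le C\Lambda$ to $\E R_t$.

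On $\Omega$, a valid round has $r_i\le\Lambda i^{-1/2}+\Lambda\sigma_{i-1}(x_i)/6$. Let $H=\lceil(\log_2t)/(\kappa+2)\rceil\le h(t)$. The rounds with $r_i\le2\Lambda i^{-1/2}$ or $r_i\le\Lambda2^{-H}$ cost at most $5\Lambda t^{(\kappa+1)/(\kappa+2)}$ in total. Every other valid round has $r_i\le\Lambda\sigma_{i-1}(x_i)/3\le\Lambda/3$. It therefore has a level $h\in\{1,\dots,H\}$ with
\[\Lambda2^{-h}<r_i\le2\Lambda2^{-h},\qquad\sigma_{i-1}(x_i)>3\cdot2^{-h}.\]
Assign this round to a point $z\in\cT_h$ with $d(x_i,z)\le2^{-h}$. Then $f(z)\ge\sup f-3\Lambda2^{-h}$.

Suppose that $s\ge1$ earlier rounds of level $h$ were assigned to $z$. For a fixed design, the posterior variance is the least mean square error of a linear predictor. Using the average of these $s$ observations gives $\sigma_{i-1}^2(x_i)\le4\cdot4^{-h}+\eta^2/s$. Hence at most $1+\eta^24^h$ rounds of level $h$ are assigned to $z$. By Theorem~\ref{thm:count} for $F=\cT_h$, the expected cost of level $h$ is at most
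\[2\Lambda2^{-h}(1+\eta^24^h)\,C\Lambda^{2A}2^{h\kappa}\le C\Lambda^{2A+1}2^{h(\kappa+1)}.\]
Summing over $h\le H$ proves the claim.
\end{proof}

For instance, if $\cX\subset\bR^p$ is bounded and $d(x,y)\asymp|x-y|^\alpha$, we may take $D=A=p/\alpha$. For $D=A$ the exponents compare as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$D=A$&$1/2$&$1$&$3/2$&$2$&$4$\\\hline
Exponent $(D+1)/(D+2)$&$3/5$&$2/3$&$5/7$&$3/4$&$5/6$\\
Optimal exponent&$7/13$&$3/5$&$5/8$&$2/3$&$3/4$
\end{tabular}
\end{center}

\subsection{Results for Product Kernels}

For a specific kernel, Theorem~\ref{thm:generic} can do better than this worst case. Let $\cX$ be any bounded subset of $\bR^{p_1}\times\dots\times\bR^{p_b}$, and let $k(x,y)=\prod_jk_j(x^j-y^j)$. Suppose that $k_j(0)=1$ and that $k_j$ has spectral density $S_j(\xi)\asymp(1+|\xi|)^{-2\nu_j-p_j}$ for some $\nu_j>0$. This covers products of Mat\'ern kernels, such as the Ornstein--Uhlenbeck sheet $e^{-\|x-y\|_1}$.

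\begin{corollary}[Product Kernels]\label{cor:prod}
With the standard tuning, $\gamma_t^\flat\le C(u+\log(3t))^C$, where $C$ depends only on $k$, $\cX$ and $\eta$. With probability at least $1-3e^{-u}$, we thus have $R_t\le C\sqrt t\,(u+\log(3t))^C$ for all $t$.
\end{corollary}

The proof is in Appendix~\ref{app:prod}.

\section{Tightness Results}\label{sec:low}

\subsection{A Lower Bound for All Algorithms}

\begin{theorem}[Lower Bounds]\label{thm:lower}
For all real $0<D\le A$ and all $\eta>0$, there are $K$ and $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every small $\epsilon$, some process in $\cG(D,A,K)$ is indexed by an $\epsilon$-separated set and has, in expectation, at least $c\epsilon^{-\kappa}$ points whose value is within $\epsilon$ of the maximum.
\item[(b)] For every large $t$, there is a process in $\cG(D,A,K)$ on a finite set such that every algorithm has
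\[\E R_t\ge c\,t^{\frac{\kappa+1}{\kappa+2}}(\log t)^{-(q+3)}.\]
\item[(c)] There is a single process in $\cG(D,A,K)$ for which the same bound, with $q+4$ in place of $q+3$, holds for infinitely many $t$.
\end{enumerate}
The algorithms may know the prior and the horizon.
\end{theorem}

We first build a process with many near-maximizers, and then hide the maximizer among them by a small independent perturbation. The second step uses the next lemma, which rests on the usual change of measure for bandits \citep[Chapter 15]{LS}. The lemma and part (c) are proved in Appendix~\ref{app:low}.

\begin{lemma}[Independent Arms]\label{lem:arms}
Let $f(x)=\mu(x)+\epsilon\xi_x$ on a finite set, where $\mu$ is known and the $\xi_x$ are independent standard normal variables. Suppose that $M\ge M_0$ points satisfy $\mu(x)\ge\max\mu-\epsilon/\sqrt{\log M}$, and that $t\le c_0\eta^2M/(\epsilon^2\log M)$. Then every algorithm has $\E R_t\ge t\epsilon/(3\sqrt{\log M})$. Here $M_0$ and $c_0$ are universal constants.
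\end{lemma}

Taking $\mu=0$ on $\lfloor\epsilon^{-D}\rfloor$ points shows that the exponent $(D+1)/(D+2)$ cannot be improved under \eqref{E} alone. So \eqref{L} cannot be dropped from Theorem~\ref{thm:upper}.

\subsection{Cantor Sets on Convex Curves}

\begin{lemma}[Planar Block]\label{lem:block}
Let $0<\delta\le\vartheta\le1$ and $\epsilon\le1$. There is a finite $\epsilon$-separated set $Z\subset\bR^2$, of norm at most $\sqrt2$, that satisfies \eqref{E} and \eqref{L} with exponents $\delta$ and $\vartheta$ and a constant independent of $\epsilon$. If $0<g_1<g_2<1$ and $\Lambda\ge1$, then $z\mapsto\ip gz$ is within $\epsilon/\Lambda$ of its maximum on at least $\epsilon^{-\delta\vartheta/(1+\vartheta)}/(4\Lambda)$ points of $Z$.
\end{lemma}

\begin{proof}
Let $\rho=2^{-1/\vartheta}\le1/2$, and let $2^J$ be the largest power of two not exceeding $\epsilon^{-\delta}$. For $0\le i<2^J$ with binary digits $i_1\dots i_J$, set
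\[\alpha_i=\sum_{j=1}^Ji_j\rho^j,\qquad\beta_i=\sum_{l=1}^il2^{-J}(\alpha_l-\alpha_{l-1}),\qquad z_i=\epsilon\rho^{-J}(\alpha_i,-\beta_i).\]
The $\alpha_i\in[0,1]$ increase in steps of at least $\rho^J$. Moreover $|\beta_i-\beta_l|\le|\alpha_i-\alpha_l|$ and $\epsilon\rho^{-J}\le1$. This gives the separation and the bound on the norm.

The $\alpha_i$ with a given prefix of $j$ digits lie in an interval of length $\rho^j$, and the left endpoints of these intervals are $\rho^j$-separated. A set of diameter $\rho^j$ thus meets at most $3\cdot2^{j'-j}$ prefixes of length $j'\ge j$, which gives \eqref{L}. For $\epsilon\le r\le1$, an $r$-separated subset then has at most $C\max\{1,(\epsilon/r)^\vartheta2^J\}\le Cr^{-\delta}$ points. For $r<\epsilon$ it has at most $2^J\le r^{-\delta}$ points. This gives \eqref{E}.

The increments of the process are
\[\ip g{z_i-z_{i-1}}=\epsilon\rho^{-J}(g_1-g_2i2^{-J})(\alpha_i-\alpha_{i-1}),\]
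so the maximum is attained at $i^\star=\lfloor2^Jg_1/g_2\rfloor$. Consider the $2^j$ indices that share their first $J-j$ digits with $i^\star$. On them, $|g_1-g_2i2^{-J}|\le2^{j-J}$ and $\alpha_i$ varies by at most $\rho^{J-j}$. Their gap to the maximum is therefore at most $\epsilon2^{j(1+1/\vartheta)-J}$. If $\Lambda\le2^J$, take the largest $j$ with $2^j\le(2^J/\Lambda)^{\vartheta/(1+\vartheta)}$. If $\Lambda>2^J$, the maximizer alone suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
If $D\le q$, take $q$ blocks with $(\delta,\vartheta)=(D/q,1)$. If $D>q$, take $q$ blocks with $(\delta,\vartheta)=(1,1)$ and one with $(D-q,\theta)$. In both cases,
\[\sum\delta=D,\qquad\sum\vartheta\le A,\qquad\sum\frac{\delta\vartheta}{1+\vartheta}=\kappa.\]
Let $F$ be the product of the blocks and $f_0(x)=\ip gx$. Covers multiply, so $F$ satisfies \eqref{E} and \eqref{L}. With probability at least $c$, the condition on $g$ in Lemma~\ref{lem:block} holds in every block. On this event, at least
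\[M=\lfloor\epsilon^{-\kappa}(4\Lambda)^{-(q+1)}\rfloor\]
points have values within $(q+1)\epsilon/\Lambda$ of $\max f_0$. Taking $\Lambda=q+1$ gives (a).

For (b), let $f(x)=f_0(x)+\epsilon\xi_x$ with independent standard normal $\xi_x$. Since $F$ is $\epsilon$-separated, distances grow by a factor of at most $\sqrt3$, so \eqref{E} and \eqref{L} persist. Choose
\[\Lambda=\log t,\qquad\epsilon=t^{-1/(\kappa+2)}(\log t)^{-(q+2)}.\]
Then $\log M\asymp\log t$ and $M/(t\epsilon^2\log M)\to\infty$. Reveal $f_0$ to the algorithm. For large $t$, Lemma~\ref{lem:arms} applies on the event above, and gives $\E R_t\ge ct\epsilon/\sqrt{\log t}$.

In both parts the variance is at most $2q+3$. Dividing the process by $\sqrt{2q+3}$ restores $k(x,x)\le1$, and only rescales $\epsilon$, $K$ and the noise level by constants.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Adler and Taylor(2007)]{AT} R. Adler and J. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
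\bibitem[B\'ar\'any and Larman(1988)]{BL} I. B\'ar\'any and D. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 1988.
\bibitem[Bubeck et al.(2011)]{Bub} S. Bubeck, R. Munos, G. Stoltz and C. Szepesv\'ari. $\cX$-armed bandits. \emph{JMLR}, 2011.
\bibitem[Cai et al.(2021)]{CGS} X. Cai, S. Gomes and J. Scarlett. Lenient regret and good-action identification in Gaussian process bandits. \emph{ICML}, 2021.
\bibitem[Contal and Vayatis(2016)]{CV} E. Contal and N. Vayatis. Stochastic process bandits: upper confidence bounds algorithms via generic chaining. arXiv:1602.04976.
\bibitem[Falconer(1988)]{Fal} K. Falconer. The Hausdorff dimension of self-affine fractals. \emph{Math. Proc. Cambridge Philos. Soc.}, 1988.
\bibitem[Grill et al.(2018)]{GVM} J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. \emph{NeurIPS}, 2018.
\bibitem[Iwazaki(2025)]{Iwa} S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
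\bibitem[Kleinberg et al.(2008)]{KSU} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lov\'asz and Vempala(2007)]{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem[Minty(1962)]{Min} G. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 1962.
\bibitem[Molchan(1999)]{Mol} G. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.}, 1999.
\bibitem[Ota(2026)]{Ota} H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
\bibitem[Scarlett(2018)]{Sca} J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
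\bibitem[Shekhar and Javidi(2018)]{SJ} S. Shekhar and T. Javidi. Gaussian process bandits with adaptive discretization. arXiv:1712.01447.
\bibitem[Srinivas et al.(2010)]{Sri} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem[Takeno and Iwazaki(2026)]{TI} S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
\bibitem[Wang et al.(2022)]{WTS} Z. Wang, V. Tan and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327.
\bibitem[Zheng(2026)]{Zhe} Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:flat} (Flatness)}\label{app:flat}

Assume $N=|F|\ge2$, order $F\subset\bR^n$, and put $J=\lceil u\rceil+2$ and $s=1/(20\ell)$.

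\paragraph{An auxiliary coordinate.}
To make all the sets below cones, we add an independent variable $g_0\sim\mathcal N(\sqrt{8\ell},1)$. Let $G=(g,g_0)$, and embed $F$ in $\bR^{n+1}$ with last coordinate zero. Let $\tau(z)$ be the last coordinate of $z$ divided by $\sqrt{8\ell}$. The event $\Omega=\{\frac12\le\tau(G)\le\frac32\}$ has probability at least $1-e^{-\ell}$. By a \emph{cone} we mean a convex set invariant under positive scaling. Such a set is closed under addition. A cone $B$ is \emph{heavy} if its mass $\Pr[G\in B]$ is at least $e^{-\ell}$.

\paragraph{A tree of cones.}
Generation $0$ consists of the $N$ cones on which a given $x\in F$ is the first maximizer of $\ip z\cdot$. They partition $\bR^{n+1}$. Only heavy cones have children.

Let $B$ be a heavy cone, contained in the cone of generation $0$ labeled $x$. Let $m$ and $\Sigma$ be its conditional moments. The barycenter $m$ lies in the interior of $B$, so $\ip m{x-y}>0$ for $y\ne x$. Put $v_y=(x-y)/\ip m{x-y}$. For each $y\ne x$, define the child
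\[B_y=\big\{z\in B:\ y\text{ is the first minimizer of }y'\mapsto\ip z{v_{y'}},\text{ and }\ip z{v_y}\le s\tau(z)/2\big\}.\]
The children are disjoint. They are cut out of $B$ by homogeneous linear inequalities, so they are cones. Generation $j$ has at most $N^{j+1}$ members.

\paragraph{The mass decays.}
By Lemma~\ref{lem:cond}(a), $\|m\|\le3\sqrt{2\ell}$. We have $B+sm\subset B$, and Lemma~\ref{lem:cond}(c) gives
\[\Pr[G\in B+sm]\ge e^{-6s\ell-9s^2\ell}\Pr[G\in B]\ge\tfrac23\Pr[G\in B].\]
On $B+sm$ we have $\ip z{v_y}\ge s$ for all $y\ne x$. So if $\Omega$ holds and $G\in B+sm$, then $G$ lies in no child of $B$. The total mass $\pi_j$ of generation $j$ therefore satisfies $\pi_{j+1}\le\pi_j/3+e^{-\ell}$, and $\pi_J\le3^{-J}+\frac32e^{-\ell}\le\frac52e^{-J}$. The non-heavy cones of generations $0,\dots,J-1$ have total mass at most $2N^Je^{-\ell}=2e^{-J}$.

\paragraph{Conclusion.}
With probability at least $1-\frac{11}2e^{-J}\ge1-e^{-u}$, the event $\Omega$ holds and $G$ lies in some heavy cone $B$ but in none of its children. Then $\ip G{v_y}\ge s/4$ for all $y\ne x$, and Lemma~\ref{lem:cond}(b) gives
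\[\max_Ff-f(y)=\ip G{x-y}\ge\frac s4\ip m{x-y}\ge\frac s8\|x-y\|_\Sigma.\]
Let $V$ be spanned by the eigenvectors of $\Sigma$ with $\lambda_i<1/5$. Since $\log5-\frac12>1$, Lemma~\ref{lem:cond}(a) gives $\dim V\le\ell$. Let $V'$ be the projection of $V$ on $\bR^n$, and let $E=x+V'$. Then
\[\|x-y\|_\Sigma\ge\tfrac15\dist(y-x,V)\ge\tfrac15\dist(y,E).\]
As $s/40=1/(800\ell)$, the theorem follows.\qed

\section{Proof of Corollary~\ref{cor:prod} (Product Kernels)}\label{app:prod}

Let $p=\sum_jp_j$ and $\nu=\min_j\nu_j$. The spectral bounds give $d(x,y)\le C|x-y|^{\min(\nu,1)/2}$, so \eqref{E} holds. Hence $u_t\le C(u+\log(3t))$ and $\sum_{i\le t}\omega_{h(i)}\le C\sqrt{t(u+\log(3t))}$. It remains to bound $\gamma_t^\flat$.

Fix a flat design $X$ of size $s\le t$. We may assume $I=I(X)\ge1$. Put $\epsilon^2=10^8c_\eta\ell_t^3I/s$, so that $X$ lies within $\epsilon$ of a linear subspace of dimension at most $\ell_t+1$. For $\mathbf l\in\mathbb N^b$, an \emph{$\mathbf l$-box} is a product of dyadic cubes of sides $2^{-l_j}$. Let $w_{\mathbf l}=2^{-\sum_j\nu_jl_j}$.

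\paragraph{A flat design meets few boxes.}
Let $\psi_j$ be a smooth positive definite function on $\bR^{p_j}$, supported in the unit ball, with $\psi_j(0)=1$. The spectral density of $\psi_j(2^l\cdot)$ is at most
\[C2^{-lp_j}(1+2^{-l}|\xi|)^{-2\nu_j-p_j}\le C4^{l\nu_j}S_j(\xi).\]
Hence, for some $c_1>0$, the kernel $k(x,y)-c_1w_{\mathbf l}^2\prod_j\psi_j(2^{l_j}(x^j-y^j))$ is positive semidefinite for all $\mathbf l$.

Let $N_{\mathbf l}$ be the number of $\mathbf l$-boxes met by $X$. Sorting boxes by the parities of their indices, we find $n\ge2^{-p}N_{\mathbf l}$ points of $X$ in distinct, pairwise non-adjacent boxes. Their Gram matrix dominates $c_1w_{\mathbf l}^2\mathbf I$. The Eckart--Young theorem gives $n\epsilon^2\ge c_1w_{\mathbf l}^2(n-\ell_t-1)$. Thus $N_{\mathbf l}\le C\ell_t$ whenever $c_1w_{\mathbf l}^2\ge2\epsilon^2$. Also $N_{\mathbf 0}\le C$, since $\cX$ is bounded.

Starting from any $\mathbf l$, lower its coordinates one unit at a time until one of these two cases applies. Each step multiplies $w_{\mathbf l}$ by at least $2^\nu$ and divides $N_{\mathbf l}$ by at most $2^p$. Therefore
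\begin{equation}\label{eq:boxes}
N_{\mathbf l}\le C\ell_t(1+\epsilon/w_{\mathbf l})^{p/\nu}.
\end{equation}

\paragraph{Local approximation.}
Represent $k_j$ by the feature map $\phi_j(x)=e^{i\ip x\cdot}\in L^2(S_j)$, viewing this space as a real Hilbert space. On a dyadic cube of side $2^{-l}$, replace $e^{i\ip x\xi}$ by its Taylor polynomial in $x$ of degree $\lfloor\nu_j\rfloor$ if $|\xi|\le2^l$, and by $0$ otherwise. The squared error is at most
\[C\int\min(1,2^{-l}|\xi|)^{2\lfloor\nu_j\rfloor+2}S_j(\xi)\,d\xi\le C4^{-l\nu_j}.\]
Take differences of consecutive approximations, and then tensor products over $j$. This writes a feature map of $k$ as $\sum_{\mathbf l}\phi_{\mathbf l}$, where $\|\phi_{\mathbf l}(x)\|\le Cw_{\mathbf l}$ and the values of $\phi_{\mathbf l}$ on each $\mathbf l$-box span at most $C$ dimensions.

For $w\le1$, at most $C\log^b(2/w)$ indices have $w_{\mathbf l}\ge w$. Summing over dyadic ranges, the other indices satisfy $\sum w_{\mathbf l}\le Cw\log^b(2/w)$. By Eq.~\ref{eq:boxes}, $X$ thus lies within $Cw\log^b(2/w)$ of a linear subspace of dimension
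\[m\le C\ell_t\log^b(2/w)\,(1+\epsilon/w)^{p/\nu}.\]

\paragraph{Conclusion.}
We have $1/t\le I/s\le\frac12\log(1+\eta^{-2})$. Take $w=c_2\sqrt{I/s}/\log^b(3t)$. For a small enough constant $c_2$, we have $w\le1$, and the distance above is at most $\eta\sqrt{I/s}$. Eq.~\ref{eq:info} then gives $I\le m\log(1+t/\eta^2)$. Since $\epsilon/w\le C\ell_t^{3/2}\log^b(3t)$ and $\log(2/w)\le C\log(3t)$, we obtain $I\le C(u+\log(3t))^C$.\qed

\section{End of the Proof of Theorem~\ref{thm:lower} (Lower Bounds)}\label{app:low}

\subsection{Proof of Lemma~\ref{lem:arms}}

Assume $\max\mu=0$, and let $\xi$ be standard normal. Define $b$ by $\Pr[\xi\ge b]=1/M$, and put $w=1/\sqrt{\log M}$ and $b'=b-2w$. Then $b\le\sqrt{2\log M}$, and $b'\ge1$ for large $M$. The normal hazard rate at $z\ge0$ is at most $1+z$, so with a universal $C$,
\[\Pr[\xi\ge b']\le\frac CM,\qquad\E\big[(\xi+1)^21_{\xi\ge b'}\big]\le\frac{C\log M}M.\]
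With probability at least $1-1/e$, one of the $M$ given points has $\xi_x\ge b$, and then $\max f\ge\epsilon(b-w)$. If in addition $\xi_{x_i}<b'$, then $r_i\ge\epsilon w$. Since $1-1/e-1/4>1/3$, it suffices to show that $\Pr[\xi_{x_i}\ge b']\le1/4$ for each $i\le t$.

Fix $x$ and condition on $(\xi_y)_{y\ne x}$. Let $P_z$ be the law of the first $t$ rounds when $\xi_x=z$, and let $N_x$ be the number of queries at $x$. The chain rule gives $\mathrm{KL}(P_z,P_{z'})=\epsilon^2(z-z')^2\,\E_zN_x/(2\eta^2)$. Since $\int(\sqrt{dP_z}-\sqrt{dP_{z'}})^2\le\mathrm{KL}(P_z,P_{z'})$, the triangle inequality in $L^2$ gives
\[P_{z'}[x_i=x]\le2P_z[x_i=x]+\epsilon^2\eta^{-2}(z-z')^2\,\E_zN_x.\]
Integrate against the normal law over $z\in[-1,1]$ and $z'\ge b'$, and remove the conditioning. This yields
\[\Pr[x_i=x,\ \xi_x\ge b']\le\frac CM\Big(\Pr[x_i=x]+\frac{\epsilon^2\log M}{\eta^2}\,\E N_x\Big).\]
The sum over $x$ is at most $C/M+Cc_0$, which is at most $1/4$ for suitable $M_0$ and $c_0$.\qed

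\subsection{Proof of Part (c)}

We add up independent, rescaled copies of the processes of part (b). Let $P_0$ be a single point, $\delta_0=1$ and $s_1=1/2$. Given $s_l$, choose a large $t_l$ with $\log t_l\ge1/s_l$, and let $f_l$, indexed by $F_l$, be the process of part (b) for the horizon $t_l$. Let $P_l=\prod_{j\le l}s_jF_j$, and choose $\delta_l\le1$ such that $P_l$ is $\delta_l$-separated. Then choose $s_{l+1}\le s_l/2$ with $|P_l|s_{l+1}^D\le\delta_l^D$. On $\prod_lF_l$, define
\[f(x)=\sum_ls_lf_l(x^l).\]
The variance is at most $1$, and the series converges uniformly almost surely because $\E\max|f_l|\le C$.

Let $F$ be $\epsilon$-separated with at least two points, so that $\epsilon\le2$. Let $l$ be the largest index with $s_l\ge\epsilon/8$. The coordinates beyond $l$ contribute at most $4s_{l+1}<\epsilon/2$ to any distance. So $F$ projects injectively to an $\epsilon/2$-separated subset of $P_l$, and
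\[|F|\le|P_{l-1}|\,C(s_l/\epsilon)^D\le C(\delta_{l-1}/\epsilon)^D.\]
This proves \eqref{E}, and it proves \eqref{L} for $r\ge\delta_{l-1}$. If $r<\delta_{l-1}$, the first $l-1$ coordinates are constant on $F$, and \eqref{L} follows from the same property of $F_l$. After enlarging $K$, we have $f\in\cG(D,A,K)$.

The regret for $f$ is the sum of the nonnegative regrets of its components. Reveal every component except $f_l$. An observation then amounts to $s_lf_l(x^l)$ plus $\mathcal N(0,\eta^2)$ noise. It can be simulated by multiplying a noisy observation of $f_l$ by $s_l$ and adding independent noise. Hence $\E R_{t_l}$ is at least $s_l\ge1/\log t_l$ times the bound of part (b).\qed

\end{document}
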